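# Estimation of the best projection-pursuit approximation to a regression function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function is seldom exactly a sum of $K$ ridge functions, so the real target of projection pursuit is the best approximation of that form. Stone's dimensionality reduction principle suggests that this approximation, if it has smoothness $p$, can be estimated with mean squared error $n^{-2p/(2p+1)}$. We show that for $p>1/4$ the principle holds if and only if $p>(1+\sqrt5)/4$. The best directions can be estimated at the root-$n$ rate if and only if $p\ge 3/2$. The optimal exponents below both thresholds are also found. The upper bounds hold for every $K\le d$, where $d$ is the number of covariates. They require only a bounded error variance, and no smoothness of the regression function or of the design density. The lower bounds hold already for $K=1$, with uniform design and normal errors. The main tool is a lemma by which the optimality of a direction forces the fit to vary regularly around it.

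*AMS subject classifications.* Primary 62G08; secondary 62G20, 62C20.

*Key words and phrases.* Projection pursuit, misspecified model, dimensionality reduction principle, minimax rate, polynomial splines.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)\in R^d\times R$, and let $m(x)=E(Y\mid X=x)$. When $m$ has $p$ derivatives, the optimal mean squared error for estimating it is $n^{-2p/(2p+d)}$ [Stone (1982)]. Stone (1985) therefore proposed estimating the best additive approximation to $m$. He proved that this can be done at the rate $n^{-2p/(2p+1)}$, whether or not $m$ is additive, with smoothness assumed of the approximation alone. His heuristic *dimensionality reduction principle* predicts the same for other models built from univariate functions. A leading nonlinear example is the projection-pursuit model of Friedman and Stuetzle (1981),

$$f(x)=\sum_{k=1}^K\theta_k(\beta_k^Tx).\tag{1}$$

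Chen (1991) studied (1) with $K\le d$ and with the directions separated in angle. The goal declared in his Section 2 is to estimate the function $m^*$ of this form that is closest to $m$. His theorem gives the one-dimensional rate for $p>1/2$, but it assumes that $m=m^*$. The minimax results of Györfi, Kohler, Krzyżak and Walk (2002), Gaïffas and Lecué (2007), Lepski and Serdyukova (2014) and Serdyukova (2026) also concern correctly specified index models.

The closest work without that assumption is Hall (1989), which treats one direction at a time. Hall requires $m$ and the design density to be smooth in all $d$ variables, with one derivative more than appears in his rate. Chen's Remark 5 draws attention to this extra derivative. Wang and Yang (2007) and Ichimura and Lee (2010) obtain root-$n$ estimates of the best single direction, again under smoothness conditions that go beyond $m^*$. To our knowledge, neither the validity of Stone's principle for (1) nor the optimal rates for $m^*$ and its directions have been determined.

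We determine them under the usual identification condition that the lack of fit grows quadratically away from the best directions. Put $p_0=(1+\sqrt5)/4=0.809\ldots$. The mean squared errors are as follows.

| Smoothness of $m^*$ | Function $m^*$ | Directions |
|---|---|---|
| $1/4<p\le p_0$ | $n^{-4p^2/(4p+1)}$ † | $n^{-4p/(4p+1)}$ † |
| $p_0<p\le 1$ | $n^{-2p/(2p+1)}$ | $n^{-4p/(4p+1)}$ † |
| $1<p<3/2$ | $n^{-2p/(2p+1)}$ | $n^{-4p/(2p+3)}$ |
| $p\ge 3/2$ | $n^{-2p/(2p+1)}$ | $n^{-1}$ |

A dagger means up to a power of $\log n$. All entries are attained for every $K\le d$, and none can be improved when $K=1$. In particular, Chen's rate does not extend to his declared target when $1/2<p\le p_0$.

The main difficulty is that $E(Y\mid\beta^TX)$ is assumed smooth only at the best direction, whereas any search must examine the neighboring directions. Earlier work assumes regularity there. We derive it from optimality itself (Lemma 2).

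Section 2 defines the estimate, and Section 3 states the conditions and theorems. Section 4 contains the regularity argument. The upper and lower bounds are proved in Sections 5 and 6. Three technical lemmas are proved in Section 7.

## 2. Estimation scheme

Let $d\ge2$ and $1\le K\le d$, and let $C$ be the closed unit ball of $R^d$. For a tuple $B=(\beta_1,\dots,\beta_K)$ of unit vectors, let $\operatorname{ang}(B)$ be the smallest angle between one of them and the span of the others. For $K=1$ it is $\pi/2$. Fix $0<M\le\pi/4$, and let $\mathscr A_M$ be the compact set $\{B:\operatorname{ang}(B)\ge M\}$. Write $|B-B'|=\max_k|\beta_k-\beta_k'|$, and let $\operatorname{dist}(B,B')$ be the minimum of $|B-B'|$ over permutations and sign changes of $B'$.

Write $p=q+l$, where $q\ge0$ is an integer and $0<l\le1$. Set

$$r=\begin{cases}2p/(4p+1),&p\le1,\\ 2p/(2p+3),&1<p<3/2,\\ 1/2,&p\ge3/2,\end{cases}\qquad \gamma=\begin{cases}p,&p<1,\\ 9/10,&p=1,\\ 1,&p>1.\end{cases}$$

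Let $w(z)\propto(1-z^2)^{(d-1)/2}$ be the density of a coordinate of a uniform point in $C$, and put $\|s\|_w^2=\int s^2w$. With $\kappa=4p/(4p+d)$, let $\mathbf S_N$ be the space of splines of degree $q$ on $[-1,1]$ with simple knots at

$$\pm\big[1-(i/N)^\kappa\big],\qquad 1\le i\le N.$$

These are step functions when $p\le1$. Put $\Lambda=N^{\max\{1,\,\kappa(d+1)/2\}}$.

Let $\mathbf V_N$ consist of all $a=(\mu,s_1,\dots,s_K)$ with $\mu\in R$, $s_k\in\mathbf S_N$ and $\int s_kw=0$. It is a Euclidean space of dimension $O(N)$ under $|a|^2=\mu^2+\sum_k\|s_k\|_w^2$. Define $f_{B,a}$ and $\phi_B(x)\in\mathbf V_N$ by

$$f_{B,a}(x)=\mu+\sum_ks_k(\beta_k^Tx)=\langle\phi_B(x),a\rangle .$$

The procedure uses large integer constants $b_1,\dots,b_4$, chosen in that order. Given a block of $T$ observations, the *fit at $B$* is $f_{B,a_T}$, where $a_0=0$ and

$$a_t=a_{t-1}+\eta_t\,\phi_B(X_t)\big[Y_t-f_{B,a_{t-1}}(X_t)\big],\qquad \eta_t=\frac{b_1}{t+b_1^2\Lambda}.\tag{2}$$

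Given three disjoint blocks of length $T$, compute fits $\hat f_{B1}$ and $\hat f_{B2}$ from the first two. Evaluate on the third

$$\mathrm{PE}(B)=T^{-1}\sum_i\big[Y_i-\hat f_{B1}(X_i)\big]\big[Y_i-\hat f_{B2}(X_i)\big].\tag{3}$$

The same three blocks are used for every $B$.

Start from any $B_0\in\mathscr A_M$. For $j=0,\dots,J-1$, put $\epsilon_j=2^{1-j}$ and proceed as follows.

1. Take $N=\lceil(b_2/\epsilon_j)^{1/p}\rceil$ and $T=\lceil b_3\epsilon_j^{-1/r}\rceil$. Let $\mathscr G_j$ be a maximal $(\epsilon_j/b_2)^{1/\gamma}$-separated subset of $\{B\in\mathscr A_M:|B-B_j|\le\epsilon_j\}$.
2. Compute $\mathrm{PE}(B)-\mathrm{PE}(B_j)$ for $B\in\mathscr G_j$ on each of $k_j$ fresh triples of blocks. Here $k_j=b_4(J-j)$ if $p>1$, and $k_j=b_4J$ otherwise.
3. Let $B_{j+1}\in\mathscr G_j$ minimize the median of these $k_j$ differences.

The number $J$ is the largest for which at most $n/2$ observations are used. Put $\hat B_n=B_J$. Finally, $\hat m_n$ is the fit at $\hat B_n$ from the remaining observations, with $N=\lceil n^{1/(2p+1)}\rceil$.

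**Remark 1.** A residual sum of squares is biased by an amount of order $N/n$. When the model is wrong, this bias depends on $B$ in an unknown way, and it is larger than the differences we must detect. The product in (3) reduces the corresponding error to order $\sqrt N/n$. This device is the double cross-fitting of Newey and Robins (2018). The recursion (2) is that of Robbins and Monro (1951). The use of medians goes back to Nemirovsky and Yudin (1983), and localization by nets to the testing estimators of Le Cam and of Birgé (1983).

**Remark 2.** The knots are spread out near $\pm1$, where every projection of the data is sparse. For this reason no observations outside $C$ are needed; compare Remark 2 of Chen (1991).

## 3. Main result

Let $\|\cdot\|$ be the $L^2$ norm under the distribution of $X$. Let $H_B$ be the space of functions (1) with directions $B$ and arbitrary square-integrable terms. Under Condition 1 below it is closed, by Lemma 1. Denote by $m_B$ the projection of $m$ onto $H_B$, and put $R(B)=\|m-m_B\|^2$.

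Fix $L\ge1$. Let $\Theta_p$ be the set of functions on $R$ with $|\theta|\le L$ and $|\theta^{(q)}(z)-\theta^{(q)}(z')|\le L|z-z'|^l$.

**Condition 1.** $X$ takes values in $C$ and has a density between $1/L$ and $L$ there. Also $|m|\le L$ and $\operatorname{Var}(Y\mid X)\le L$.

**Condition 2.** There is $B^*\in\mathscr A_{2M}$ such that, for all $B\in\mathscr A_M$,
$$R(B)-R(B^*)\ge L^{-1}\operatorname{dist}(B,B^*)^2 .$$

**Condition 3.** The best approximation $m^*=m_{B^*}$ equals $\sum_k\theta_k(\beta_k^{*T}x)$ with every $\theta_k\in\Theta_p$.

Condition 2 is a uniform version of the assumption that $R$ has a unique minimum with a nonsingular Hessian. It does not require $R$ to be differentiable. Let $\mathscr P$ be the set of distributions of $(X,Y)$ satisfying the three conditions. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $d,K,p,M$ and $L$.

**Theorem 1.** *Let $p>1/4$ and $1\le K\le d$. The constants $b_1,\dots,b_4$ can be chosen so that, uniformly over $\mathscr P$ and $n\ge2$,*

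$$E\|\hat m_n-m^*\|^2\lesssim n^{-2p/(2p+1)}+\Big(\frac{\log n}{n}\Big)^{4p^2/(4p+1)}$$

*and*

$$E\operatorname{dist}(\hat B_n,B^*)^2\lesssim\begin{cases}n^{-2r},&p>1,\\ (n^{-1}\log n)^{2r},&p\le1.\end{cases}$$

**Theorem 2.** *Let $p>1/4$ and $K=1$, and let $L$ exceed a constant depending on $d$ and $p$. For all large $n$ and all estimators $\tilde m$ and $\tilde B$,*

$$\sup_{\mathscr P}E\|\tilde m-m^*\|^2\gtrsim n^{-2p/(2p+1)}+\Big(\frac{\sqrt{\log n}}{n}\Big)^{4p^2/(4p+1)}$$

*and*

$$\sup_{\mathscr P}E\operatorname{dist}(\tilde B,B^*)^2\gtrsim\begin{cases}n^{-2r},&p\ge1,\\ (n^{-1}\sqrt{\log n})^{2r},&p<1.\end{cases}$$

*This remains true if $X$ is known to be uniform and $Y-m(X)$ is known to be standard normal and independent of $X$.*

The inequality $4p^2/(4p+1)>2p/(2p+1)$ is equivalent to $4p^2-2p-1>0$, that is, to $p>p_0$. This gives the following.

**Corollary.** *Let $p>1/4$, and let $L$ be as in Theorem 2. The rate $n^{-2p/(2p+1)}$ for $m^*$ is attainable for all $K\le d$ if and only if $p>(1+\sqrt5)/4$. Root-$n$ estimation of $B^*$ is possible for all $K\le d$ if and only if $p\ge3/2$.*

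**Remark 3.** The threshold has a simple explanation. A ridge component with squared norm below $n^{-4p/(4p+1)}$ cannot be detected. Yet it can move the best direction by $\epsilon=n^{-2p/(4p+1)}$, and for $p<1$ this can move $m^*$ by $\epsilon^p$. At $p=p_0$, the quantity $\epsilon^p$ equals $n^{-p/(2p+1)}$.

**Remark 4.** For $p<1$, the regression functions used in Theorem 2 have smoothness $p$ in all $d$ variables. Hence, when $d=2$ and $1/4<p<1/2$, the best one-dimensional approximation is harder to estimate than the entire regression function, whose rate is $n^{-p/(p+1)}$.

**Remark 5.** We do not prove lower bounds for each $K\ge2$, determine the exact powers of $\log n$, or treat $p\le1/4$. The estimate uses knowledge of $p$, $M$ and $L$.

## 4. Stability of the best approximation

We begin with a version for the ball of Lemma 1 of Stone (1985) and of Chen (1991).

**Lemma 1.** *Assume Condition 1. If $B\in\mathscr A_M$ and the $s_k\in L^2(w)$ satisfy $\int s_kw=0$, then*
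$$\Big\|\mu+\sum_ks_k(\beta_k^TX)\Big\|^2\asymp\mu^2+\sum_k\|s_k\|_w^2 .$$

**Proof.** We may take $X$ uniform. It then consists of the first $d$ coordinates of a uniform point on $S^{d+1}$. Let $\pi_j$ be the orthonormal polynomials for $w$, which are Gegenbauer polynomials. The Funk–Hecke formula [Dai and Xu (2013), Chapter 1] gives
$$E\,\pi_i(\beta^TX)\,\pi_j(\beta'^TX)=1_{\{i=j\}}\,\pi_j(\beta^T\beta')/\pi_j(1).$$
It therefore suffices to bound the eigenvalues of the Gram matrix of $\pi_j(\beta_1^TX),\dots,\pi_j(\beta_K^TX)$, uniformly in $j\ge1$ and $B$. They are at most $K$.

As $j\to\infty$, $\pi_j(t)/\pi_j(1)\to0$ uniformly on $|t|\le\cos M$, so the matrix tends uniformly to the identity. For each fixed $j$ it is nonsingular, because the $\beta_k$ are linearly independent. Compactness of $\mathscr A_M$ completes the proof. □

The next lemma replaces all smoothness assumptions on $m$ and on the design. It holds for every distribution of $X$ on $C$.

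**Lemma 2.** *Let $\theta\in\Theta_p$, $|\beta|=1$, $\|u\|\le L$ and $0<h_0\le1/2$. For $v\in R^d$, put $\theta_v=\theta((\beta+v)^TX)$, and let $Q_v$ be conditional expectation given $(\beta+v)^TX$. Suppose that*

$$\|u+\theta_0-g\|\ge\|u\|\tag{4}$$

*whenever $|v|\le h_0$ and $g$ is a square-integrable function of $(\beta+v)^TX$. Then, for all $v$,*
$$\|Q_vu\|\le c|v|^\gamma,\qquad |E\,u\theta_v|\le c|v|^{2\gamma},$$
*where $c$ depends only on $p$, $L$ and $h_0$.*

**Proof.** The case $p=1$ follows from the case $p=9/10$, so assume $p\ne1$. Fix a unit vector $e$, take $v=te$, and put $F(t)=E\,u\theta_{te}$. Taking $v=0$ in (4) shows that $Q_0u=0$. In particular $F(0)=0$.

Let $\Delta=\theta_0-\theta_v$, so that $\|\Delta\|\lesssim|t|^\gamma$. For $|t|\le h_0$, take $g=\theta_v+Q_v(u+\Delta)$ in (4). This gives
$$\|Q_v(u+\Delta)\|^2\le-2F(t)+\|\Delta\|^2 .$$
Hence $F(t)\le c|t|^{2\gamma}$ and $\|Q_vu\|^2\lesssim|F(t)|+|t|^{2\gamma}$. The one-sided bound on $F$ holds at both $t$ and $-t$, and therefore

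$$\|Q_{te}u\|^2+|F(t)|\lesssim|F(t)+F(-t)|+|t|^{2\gamma},\qquad|t|\le h_0.\tag{5}$$

We now bound the second difference on the right in terms of the quantity on the left. Fix $0<\tau<h_0$ and define the finite number
$$A=\sup_{t\in R}\frac{\|Q_{te}u\|}{\max(|t|,\tau)^\gamma}.$$
The Littlewood–Paley decomposition of a Hölder function gives $\theta=\sum_{j\ge0}g_j$, where $\|g_j\|_\infty\lesssim2^{-jp}$ and the Fourier transform of $g_j$ is supported in $[-2^j,2^j]$. Put $F_j(t)=E\,u\,g_j((\beta+te)^TX)$. Then $F=\sum_jF_j$ and $F_j(0)=0$. Conditioning on $(\beta+te)^TX$ gives

$$|F_j(t)|\lesssim A\,2^{-jp}\max(|t|,\tau)^\gamma,\qquad t\in R.\tag{6}$$

Since $|e^TX|\le1$, the bounded function $F_j$ also has its spectrum in $[-2^j,2^j]$. Let $G$ be a Schwartz function whose Fourier transform equals one on $[-2,2]$. Then
$$F_j''(t)=2^{2j}\int G''(s)\,F_j(t-2^{-j}s)\,ds .$$
By (6), $|F_j''(t)|\lesssim A\,2^{j(2-p-\gamma)}$ whenever $\max(|t|,\tau)\le2^{-j}$.

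Let $|t|\le h_0$ and $h=\max(|t|,\tau)$. Use the bound on $F_j''$ when $2^j\le1/h$, and use (6) otherwise. We obtain

$$|F(t)+F(-t)|\lesssim A\Big[h^2\sum_{2^j\le1/h}2^{j(2-p-\gamma)}+h^\gamma\sum_{2^j>1/h}2^{-jp}\Big]\lesssim Ah^{2\gamma}.\tag{7}$$

Indeed, the first sum is $O(h^{2p-2})$ if $p<1$ and $O(1)$ if $p>1$, and the second sum is $O(h^p)$.

By (5) and (7), $\|Q_{te}u\|^2\lesssim(A+1)\max(|t|,\tau)^{2\gamma}$ for $|t|\le h_0$. For $|t|>h_0$ the same bound follows from $\|u\|\le L$. Thus $A^2\lesssim A+1$, and $A$ is bounded independently of $\tau$ and $e$.

Letting $\tau\to0$ gives the first assertion. The second follows from (5) and (7) when $|v|\le h_0$, and it is trivial otherwise. □

**Proposition 1.** *Assume Conditions 1–3. If $B\in\mathscr A_M$ and $\delta=\operatorname{dist}(B,B^*)$, then*
$$\|m_B-m^*\|^2+R(B)-R(B^*)\lesssim\delta^{2\gamma}.$$

**Proof.** Relabel $B^*$ so that $|B-B^*|=\delta$. Put $u=m-m^*$ and $g_B=\sum_k\theta_k(\beta_k^Tx)$.

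By compactness, there is $h_0>0$ such that replacing one $\beta_k^*$ by the direction of $\beta_k^*+v$, with $|v|\le h_0$, leaves the tuple in $\mathscr A_M$. Since $B^*$ minimizes $R$, hypothesis (4) holds for each pair $(\theta_k,\beta_k^*)$. Lemma 2 then gives $|E\,ug_B|\lesssim\delta^{2\gamma}$.

We also have $E\,um^*=0$ and $\|g_B-m^*\|\lesssim\delta^\gamma$. Consequently
$$\|m_B-g_B\|^2+R(B)-R(B^*)=\|m-g_B\|^2-\|u\|^2=\|g_B-m^*\|^2-2E\,ug_B\lesssim\delta^{2\gamma}.$$
Since $R(B)\ge R(B^*)$, the triangle inequality finishes the proof. □

**Remark 6.** Let $p>1$. Condition 2 and Proposition 1 give
$$\|m-f\|^2-\|m-m^*\|^2\gtrsim\|f-m^*\|^2$$
for every $f\in H_B$ and $B\in\mathscr A_M$. For a linear model, this is the Pythagorean identity on which Stone's theorem rests.

Suppose that such an $f$ is at least as close as $m^*$ to another function $\bar m$. The left side is then at most $2\|\bar m-m\|\,\|f-m^*\|$, so $\|f-m^*\|\lesssim\|\bar m-m\|$.

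## 5. Proof of Theorem 1

Conditions 1–3 are in force, and all tuples belong to $\mathscr A_M$. Let $m_{BN}$ be the projection of $m$ onto $\{f_{B,a}:a\in\mathbf V_N\}$, and put $R_N(B)=\|m-m_{BN}\|^2$. Clearly $R_N(B)\ge R(B)$.

Since $p>1/4$, we have $\kappa(d+1)/2<2p\le p/r$ and $1<p/r$. Hence there is $\nu>0$, depending only on $p$ and $d$, such that

$$\Lambda\lesssim T^{1-\nu}\tag{8}$$

for every fit computed in Section 2, including the final one. When $p>1$, we also have $\Lambda\le N^{2p}$.

The following three lemmas are proved in Section 7.

**Lemma 3.** *Let $a\in\mathbf V_N$ and $\delta=\operatorname{dist}(B,B^*)$.*

(i) $\sup_{x\in C}|\phi_B(x)|^2\lesssim\Lambda$.

(ii) *If $p>1$, then* $\|f_{B,a}-f_{B',a}\|\lesssim N|B-B'|\,|a|$.

(iii) $\|m_{BN}-m^*\|^2+R_N(B)-R(B^*)\lesssim\delta^{2\gamma}+N^{-2p}$.

(iv) $\|m_{BN}\|_\infty^2\lesssim1+\Lambda\delta^2$ *if $p>1$, and* $\|m_{BN}\|_\infty\lesssim1$ *if $p\le1$.*

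**Lemma 4.** *Assume (8), and let $b_1$ be large enough. Write $m_{BN}=f_{B,a^*}$. Then, for every unit vector $y\in\mathbf V_N$,*
$$E\langle y,a_T-a^*\rangle^2\lesssim\big(1+\|m_{BN}\|_\infty^2\big)/T .$$

**Lemma 5.** *Let $0<\epsilon\le2$, $N=\lceil(b_2/\epsilon)^{1/p}\rceil$ and $T=\lceil b_3\epsilon^{-1/r}\rceil$. If $|B-B^*|\le2\epsilon$ and $|B'-B^*|\le2\epsilon$, then*
$$E\big[\mathrm{PE}(B)-\mathrm{PE}(B')-R_N(B)+R_N(B')\big]^2\le c\,\epsilon^4/b_3,$$
*where $c$ does not depend on $b_3$.*

**Proof of Theorem 1.** Consider stage $j$, conditionally on the earlier stages. Write $\epsilon=\epsilon_j$ and suppose that $\operatorname{dist}(B_j,B^*)\le\epsilon$. Relabel $B^*$ so that $|B_j-B^*|\le\epsilon$.

Some $B^\circ\in\mathscr G_j$ lies within $(\epsilon/b_2)^{1/\gamma}$ of $B^*$. By Lemma 3(iii), if $b_2$ is large, then
$$R_N(B^\circ)-R(B^*)\le\epsilon^2/(8L).$$

By Lemma 5, if $b_3$ is large, each difference computed in step 2 is within $\epsilon^2/(16L)$ of $R_N(B)-R_N(B_j)$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy except with probability at most $e^{-k_j/8}$. The logarithm of the cardinality of $\mathscr G_j$ is $O(1)$ if $p>1$ and $O(j+1)$ otherwise. So for large $b_4$, all the medians are accurate except with probability at most $8^{-(J-j)}$.

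When they are accurate,
$$R(B_{j+1})-R(B^*)\le R_N(B_{j+1})-R(B^*)\le\epsilon^2/(4L).$$
Condition 2 then gives $\operatorname{dist}(B_{j+1},B^*)\le\epsilon/2=\epsilon_{j+1}$.

If the first failure occurs at stage $j$, then $\operatorname{dist}(B_J,B^*)\le\epsilon_j+\sum_{i\ge j}\epsilon_i\le3\epsilon_j$. Writing $\hat\delta=\operatorname{dist}(\hat B_n,B^*)$, we get
$$E\hat\delta^2\le\epsilon_J^2+9\sum_{j<J}8^{-(J-j)}\epsilon_j^2\le10\,\epsilon_J^2 .$$
The search uses on the order of $\epsilon_J^{-1/r}$ observations if $p>1$, and $J\epsilon_J^{-1/r}$ otherwise. The definition of $J$ now gives the bound for $\hat B_n$.

For the final fit, sum Lemma 4 over an orthonormal basis and apply Lemmas 1 and 3. Since $N\Lambda\lesssim n$ when $p>1$, this gives
$$E\|\hat m_n-m^*\|^2\lesssim N/n+N^{-2p}+E\hat\delta^{2\gamma}\lesssim n^{-2p/(2p+1)}+\epsilon_J^{2\gamma}.$$
For $p<1$, we have $2r\gamma=4p^2/(4p+1)$. For $p\ge1$, we have $2r\gamma>2p/(2p+1)$, so the last term is negligible. □

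## 6. Proof of Theorem 2

Throughout this section $X$ is uniform, the errors are standard normal, and $n$ is large. We use Le Cam's method in the following form [Tsybakov (2009), Chapter 2]. Suppose that two priors on $\mathscr P$ give sample distributions at total variation distance at most $1/2$. Suppose also that every target under one prior is at distance at least $2s$ from every target under the other. Then the minimax mean squared error is at least $s^2/4$.

Mixtures over random signs are classical in testing and in the estimation of quadratic functionals [Ingster (1987), Bickel and Ritov (1988)]. The comparison of two such mixtures in Section 6.3 follows an idea of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

### 6.1. Preliminaries and the classical bounds

Let $P_\beta$ be conditional expectation given $\beta^TX$, and put $S_f(\beta)=\|P_\beta f\|^2$. Thus $R(\beta)=\|m\|^2-S_m(\beta)$. Let $\vartheta(\beta)$ be the angle between $\beta$ and the first coordinate vector $e_1$. We choose signs so that $\vartheta\le\pi/2$.

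If $f(-x)=f(x)$, then $P_\beta f$ is even, while $P_\beta x_1$ is odd. Hence

$$S_{x_1+f}(\beta)=c_d\cos^2\vartheta(\beta)+S_f(\beta),\qquad c_d=1/(d+2).\tag{9}$$

Let $\beta=Oe_1$ for a rotation $O$. Then $S_f(\beta)=\|P_{e_1}(f\circ O)\|^2$. Moreover, the value of $P_\beta f$ at $\beta^Tx=z$ is

$$E\,f\big(O(z,\sqrt{1-z^2}\,V)\big),\tag{10}$$

where $V$ is uniform in the unit ball of $R^{d-1}$.

For $\omega\ge1$, say that $f$ has *size* $(\rho,\omega)$ if its derivatives of each order $i\ge0$ are $O(\rho\omega^i)$. For such an $f$, differentiating the last two formulas gives three facts.

(a) The derivatives of order $i$ of $S_f$ on the sphere are $O(\rho^2\omega^i)$.

(b) If $f$ vanishes where $|\beta^Tx|\ge7/8$, then (10) has size $(\rho,\omega)$ as a function of $z$. Its Hölder norm of order $p$ is therefore $O(\rho\omega^p)$.

(c) If $f$ vanishes where $|x|\ge1/4$, then $\|P_\beta f-P_{\beta'}f\|\lesssim\rho\omega|\beta-\beta'|$.

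Fix a smooth function $\psi\not\equiv0$ supported in $(1/4,3/4)$. For $\sigma\in\{-1,1\}^N$, put
$$\psi_i(z)=\psi\big(4N(|z|-\tfrac12)-i\big),\qquad h_\sigma=\sum_{i=0}^{N-1}\sigma_i\psi_i,\qquad\epsilon=N^{-p}.$$
The function $h_\sigma$ is even, has size $(1,N)$, and is supported in $1/2<|z|<3/4$.

By (9), the functions $x_1+\epsilon h_\sigma(x_1)$ satisfy Conditions 1–3 with $m^*=m$. Assouad's lemma with $N\asymp n^{1/(2p+1)}$ gives the usual lower bound $n^{-2p/(2p+1)}$ for $m^*$. Two linear functions $\beta^Tx$ whose directions differ by a small multiple of $n^{-1/2}$ give the lower bound $n^{-1}$ for the direction.

It remains to prove the two new bounds for $p<1$, and the bound for the direction when $1\le p<3/2$.

### 6.2. The case $1/4<p<1$

We construct a function with two best directions and then break the tie by an undetectable perturbation.

*Step 1: a tie.* Let $\chi\ge0$ be smooth, radial, not identically zero, and supported in $|x|<1/4$. Put
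$$v(x)=\epsilon^p\chi(x)\,x_2\sin(x_1/\epsilon),\qquad m_0=x_1+v,\qquad S_0=S_{m_0}.$$
The function $v$ is even and has size $(\epsilon^p,1/\epsilon)$.

The ridge function $\cos(x_1/\epsilon+x_2)$ has its direction within angle $\epsilon$ of $e_1$. Its inner product with $v$ is
$$-\epsilon^p\,E\big[\chi(x)\,x_2\sin x_2\,\sin^2(x_1/\epsilon)\big],$$
whose absolute value is of order $\epsilon^p$. Since $\epsilon^2=o(\epsilon^{2p})$, formula (9) gives $\max S_0\ge c_d+c_1\epsilon^{2p}$ for some $c_1>0$.

A hyperplane orthogonal to $\beta$ contains a unit direction with first coordinate $\sin\vartheta$. Integration by parts in that direction gives $|P_\beta v|\lesssim\epsilon^{p+1}/\sin\vartheta$. Consequently there is $c_2$ such that

$$\max S_0-S_0(\beta)\ge c_d\sin^2\vartheta(\beta)\qquad\text{if }\vartheta(\beta)\ge c_2\epsilon.\tag{11}$$

Let $\beta_+$ maximize $S_0$. Then $\vartheta(\beta_+)<c_2\epsilon$ and $S_v(\beta_+)\ge c_1\epsilon^{2p}$. Obtain $\beta_-$ from $\beta_+$ by changing the sign of the second coordinate. Since $v$ is odd in $x_2$, there is a function $g$ with $P_{\beta_\pm}v=\pm g(\beta_\pm^Tx)$. In particular, $\beta_-$ also maximizes $S_0$. We claim that

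$$|\beta_+-\beta_-|\gtrsim\epsilon,\qquad\|P_{\beta_+}m_0-P_{\beta_-}m_0\|\gtrsim\epsilon^p.\tag{12}$$

The first bound follows from (c), because $P_\beta v=0$ whenever the second coordinate of $\beta$ is zero.

For the second, note that $g$ has size $(\epsilon^p,1/\epsilon)$, is supported in $[-1/4,1/4]$, and satisfies $\int g^2\gtrsim\epsilon^{2p}$. On the cylinder $|(x_2,\dots,x_d)|\le\tau$,
$$g(\beta_+^Tx)+g(\beta_-^Tx)=2g(x_1)+O\big(\epsilon^p(\tau+\epsilon)\big).$$
Taking $\tau$ to be a small constant gives $\|P_{\beta_+}v-P_{\beta_-}v\|\gtrsim\epsilon^p$. The two projections of $x_1$ differ by only $O(\epsilon)$. This proves (12).

*Step 2: breaking the tie.* Since $p+1/p>2$, we can fix $s$ and $s'$ with $2-p<s<s'<1/p$. For a unit vector $\alpha$ within $\epsilon^s$ of $\beta_+$, put
$$u(x)=\epsilon h_\sigma(\alpha^Tx),\qquad m=m_0+u.$$
We show that $m$ satisfies Conditions 1–3 and that

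$$|\beta^*-\beta_+|=o(\epsilon),\qquad\|m^*-P_{\beta_+}m_0\|=o(\epsilon^p),\tag{13}$$

uniformly in $\alpha$ and $\sigma$. The same argument applies with $\beta_-$ in place of $\beta_+$.

By (a), the Hessian of $S_0$ is $O(\epsilon^{2p-2})$. Therefore

$$\max S_0-S_0(\alpha)\lesssim\epsilon^{2p-2+2s}=o(\epsilon^2).\tag{14}$$

Let $|\beta-\alpha|\le1/8$. Then $P_\beta u$ and $P_\beta v$ have disjoint supports, so $S_m(\beta)=S_0(\beta)+S_u(\beta)$. Moreover,

$$S_u(\alpha)-S_u(\beta)=\|u-P_\beta u\|^2\gtrsim\epsilon^2\min\{1,N|\beta-\alpha|\}^2.\tag{15}$$

To prove (15), choose $y\perp\beta$ with $|y|\le1/8$ and $\alpha^Ty=t$, where $t=\min\{|\beta-\alpha|,1/N\}/16$. Translation by $y$ does not change $P_\beta u$. Hence the norm of $u(\cdot+y)-u$ over the ball of radius $7/8$ is at most $2\|u-P_\beta u\|$. On the other hand, translation by $t$ keeps each bump of $h_\sigma$ within its own interval of length $1/(4N)$. The same norm is therefore at least a constant times $\epsilon Nt$.

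By (15), the Hessian of $S_u$ at $\alpha$ is at most $-c\epsilon^2N^2I$. By (a), its third derivatives are $O(\epsilon^2N^3)$. The Hessian of $S_0$ is $O(\epsilon^{2p-2})=o(\epsilon^2N^2)$, and $\epsilon N\to\infty$. Thus the Hessian of $S_m$ is at most $-I$ on an open spherical cap $\Omega$ of radius $c_3/N$ about $\alpha$.

For $\beta\notin\Omega$ we have

$$S_m(\alpha)-S_m(\beta)\gtrsim\epsilon^2+\vartheta(\beta)^2.\tag{16}$$

When $|\beta-\alpha|\le1/8$, this follows from (11), (14) and (15). Otherwise it follows from (9), since $\|u+v\|\to0$.

It follows that $S_m$ has a unique maximizer $\beta^*$, up to sign, and that $\beta^*\in\Omega$. Condition 2 holds on $\Omega$ by strong concavity. It holds outside $\Omega$ by (16), because $|\beta-\beta^*|\lesssim\epsilon+\vartheta(\beta)$. Condition 3 follows from (b), as $v$ and $u$ have sizes $(\epsilon^p,1/\epsilon)$ and $(N^{-p},N)$. Condition 1 is clear.

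Finally, $|\beta^*-\beta_+|\lesssim\epsilon^s$. By (c), $\|m^*-P_{\beta_+}m_0\|\lesssim\epsilon+\epsilon^{p-1+s}$. Since $s>1$, this proves (13).

*Step 3: the perturbation cannot be detected.* For a small constant $c_4>0$, take
$$N=\big\lceil(n^2/(c_4\log n))^{1/(4p+1)}\big\rceil .$$
Then $\epsilon\asymp(n^{-1}\sqrt{\log n})^r$ and $n^2\epsilon^4/N\le c_4\log n$. Also $n\epsilon^4\to0$, because $p>1/4$.

Choose $G\asymp\epsilon^{s-s'}$ unit vectors within $\epsilon^s$ of $\beta_+$, at mutual distances at least $\epsilon^{s'}$. Draw $\alpha$ uniformly from them, and draw $\sigma$ uniformly. Let $(\alpha',\sigma')$ be an independent copy, with perturbation $u'$. The chi-square divergence $\chi^2_n$ of the resulting sample distribution from that under $m_0$ satisfies
$$1+\chi_n^2=E\big[E_Xe^{u(X)u'(X)}\big]^n\le e^{O(n\epsilon^4)}\,E\exp(\sigma^T\Gamma\sigma'),$$
where $\Gamma_{ij}=n\epsilon^2E_X\,\psi_i(\alpha^TX)\psi_j(\alpha'^TX)$.

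If $\alpha=\alpha'$, then $\Gamma$ is diagonal with entries $O(n\epsilon^2/N)$. The average over the signs is at most $\exp(\|\Gamma\|_F^2/2)\le n^{cc_4}$, where $\|\cdot\|_F$ is the Frobenius norm. This case has probability $1/G$, and $G$ grows at least as a fixed power of $n$. Its contribution therefore tends to zero when $c_4$ is small.

If $\alpha\ne\alpha'$, the joint density of $(\alpha^TX,\alpha'^TX)$ is $O(\epsilon^{-s'})$. Hence $\max|\Gamma_{ij}|\lesssim n\epsilon^{2-s'}/N^2$. Also $\sum|\Gamma_{ij}|\lesssim n\epsilon^2$, so
$$\|\Gamma\|_F^2\lesssim\frac{\log n}{N\epsilon^{s'}}\to0 .$$
Replacing first $\sigma$ and then $\sigma'$ by standard normal vectors can only increase the expectation. It is thus at most $\det(I-\Gamma^T\Gamma)^{-1/2}$, which tends to one.

We conclude that $\chi_n^2\to0$. The same holds for the prior built around $\beta_-$, so the total variation distance between the two mixtures tends to zero. By (12) and (13), their directions are separated by a multiple of $\epsilon$, and their best approximations by a multiple of $\epsilon^p$. Le Cam's method gives both bounds.

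### 6.3. The case $1\le p<3/2$

For a large constant $c_5$, take $N=\lceil c_5n^{2/(2p+3)}\rceil$. Then $\epsilon\asymp n^{-r}$. For a small constant $\tau>0$, put
$$f_\pm(x)=\epsilon h_\sigma(x_1)\pm N^{-2}x_2h_\sigma'(x_1),\qquad m=x_1+\tau f_\pm .$$
The function $f=f_\pm$ is even and has size $(1/N,N)$. By (a), $S_f=O(N^{-2})$, and its Hessian is $O(1)$.

By (9), for small $\tau$, the Hessian of $S_m$ on the cap $\vartheta\le\pi/8$ lies between two fixed negative multiples of $I$. Outside that cap, $S_m$ is below $S_m(e_1)$ by a fixed amount. Hence Condition 2 holds.

We next locate $\beta^*$. We have $P_{e_1}f=\epsilon h_\sigma(x_1)$. The generator $x_1\partial_k-x_k\partial_1$ of the rotation from $e_1$ toward $e_k$ is skew-adjoint. The derivative of $S_f$ at $e_1$ in the direction $e_k$, for $k\ge2$, is therefore
$$2E\big[\epsilon x_kh_\sigma'(x_1)f\big]=\pm2\epsilon N^{-2}E\big[x_kx_2h_\sigma'(x_1)^2\big].$$
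Thus the gradient of $S_m$ at $e_1$ is $\pm ae_2$ with $a\asymp\epsilon$. The Hessian bounds give $|\beta^*-e_1|\lesssim\epsilon$ and $S_m(\beta^*)-S_m(e_1)\gtrsim\epsilon^2$. By concavity,

$$\pm\,e_2^T\beta^*\gtrsim\epsilon.\tag{17}$$

Write $\beta^*=Oe_1$ with $\|O-I\|\lesssim\epsilon$. Both $f\circ O-f$ and $P_{e_1}f$ have size $(\epsilon,N)$. By (b), so does $P_{e_1}(f\circ O)$. Hence Condition 3 holds.

For each choice of sign in $f_\pm$, draw $\sigma$ uniformly. Condition on the design. With probability tending to one, each of the $N$ disjoint sets $\{x:x_1\in\operatorname{supp}\psi_i\}$ contains $O(n/N)$ design points.

The vectors of values $Y-x_1$ from these sets are independent, and the remaining observations have the same law under both priors. Each vector is an equal mixture of $N(\mu_\pm,I)$ and $N(-\mu_\pm,I)$, where $\mu_\pm=y\pm z$ and
$$|y|^2\lesssim n\epsilon^2/N\lesssim1,\qquad|z|^2\lesssim n/N^3\lesssim1 .$$
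Relative to $N(0,I)$, this mixture has density $e^{-|\mu_\pm|^2/2}\cosh(\mu_\pm^T\,\cdot)$, which is bounded below. The chi-square divergence between the two mixtures is therefore at most a constant times
$$\cosh|\mu_+|^2+\cosh|\mu_-|^2-2\cosh(\mu_+^T\mu_-).$$
This expression equals
$$2\cosh(|y|^2+|z|^2)\big[\cosh(2y^Tz)-1\big]+4\sinh|y|^2\,\sinh|z|^2\lesssim|y|^2|z|^2 .$$

The sum over the $N$ sets is $O(n^2N^{-2p-3})$, which is as small as we wish when $c_5$ is large. Le Cam's method and (17) give the bound $\epsilon^2\asymp n^{-2r}$. This completes the proof of Theorem 2. □

## 7. Proofs of Lemmas 3, 4 and 5

**Proof of Lemma 3.** Number the knot intervals $I_i$ from either end of $[-1,1]$. Their lengths $h_i$ and masses $w_i=\int_{I_i}w$ satisfy
$$\kappa/N\le h_i\asymp N^{-1}(i/N)^{\kappa-1},\qquad w_i\asymp N^{-1}(i/N)^{\kappa(d+1)/2-1}.$$
So adjacent intervals have comparable lengths and masses, and $w_i\gtrsim1/\Lambda$. Since $2p(\kappa-1)+\kappa(d+1)/2=2p/(4p+d)>0$, we also have

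$$\sum_ih_i^{2p}w_i\lesssim N^{-2p}.\tag{18}$$

On the inner half of $I_i$, the weight $w$ is at least a constant times $w_i/h_i$. Equivalence of norms on polynomials of degree $q$ therefore gives, for $s\in\mathbf S_N$,

$$\sup_{I_i}\big(s^2+N^{-2}s'^2\big)\lesssim w_i^{-1}\int_{I_i}s^2w.\tag{19}$$

This proves (i).

For (ii), by Lemma 1 we may assume that $|B-B'|\le\kappa/N$. Then $\beta_k^Tx$ and $\beta_k'^Tx$ lie in the same or adjacent intervals. The splines are continuous, because $q\ge1$. Apply the derivative bound in (19), square, and sum over the intervals.

For (iii), relabel $B^*$ and define $g_B$ as in Proposition 1. Local spline approximation [de Boor (1968); Schumaker (1981), Chapter 6] provides $s_k\in\mathbf S_N$ with $|s_k-\theta_k|\lesssim h_i^p$ on each $I_i$. Put $s_B=\sum_ks_k(\beta_k^Tx)$. Then $\|s_B\|_\infty\lesssim1$, and $\|s_B-g_B\|\lesssim N^{-p}$ by (18).

The function $m_{BN}$ is also the projection of $m_B$ onto the spline space. By Proposition 1,
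$$\|m_{BN}-m_B\|\le\|s_B-m_B\|\lesssim\delta^\gamma+N^{-p}.$$
Since $R_N(B)=R(B)+\|m_{BN}-m_B\|^2$, part (iii) follows from Proposition 1.

For (iv) with $p>1$, part (i) and Lemma 1 give
$$\|m_{BN}-s_B\|_\infty^2\lesssim\Lambda(\delta^2+N^{-2p})\lesssim1+\Lambda\delta^2 .$$

Now let $p\le1$. By Lemma 1, $m_{BN}=\sum_kf_k(\beta_k^Tx)$, where the $f_k$ are step functions with $\|f_k\|_w\lesssim1$. The normal equations show that, on each knot interval $I$,

$$|f_k|\le L+\sum_{j\ne k}E\big[\,|f_j(\beta_j^TX)|\;\big|\;\beta_k^TX\in I\,\big].\tag{20}$$

By the angle condition, there is $c>0$ such that, for $x\in C$, no two of the numbers $|\beta_k^Tx|$ exceed $1-2c$. We may assume that all intervals are shorter than $c$, since (i) handles bounded $N$.

The joint density of $(\beta_k^TX,\beta_j^TX)$ at $(z,y)$ is $O((1-y^2)^{(d-2)/2})$. If $I\subset[-1+c,1-c]$, each expectation in (20) is therefore at most a constant times
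$$\int|f_j(y)|(1-y^2)^{(d-2)/2}dy\lesssim\|f_j\|_w\Big(\int(1-y^2)^{(d-3)/2}dy\Big)^{1/2}\lesssim1 .$$
In particular, every $f_k$ is bounded on $[-1+2c,1-2c]$. For any other interval $I$, the event $\beta_k^TX\in I$ forces $|\beta_j^TX|\le1-2c$ for all $j\ne k$. A second application of (20) bounds $f_k$ there. □

**Proof of Lemma 4.** Put $\phi=\phi_B(X)$ and $\Sigma=E\phi\phi^T$. By Lemma 1, $c_0I\le\Sigma\le c_0^{-1}I$ for some $c_0>0$. Let $e_t=a_t-a^*$, let $V_t$ be the operator norm of $Ee_te_t^T$, and put $\sigma_B^2=1+\|m_{BN}\|_\infty^2$. Note that $V_0\lesssim1$.

For a fresh observation $(X,Y)$, let $U_t=Y-f_{B,a_t}(X)$. Averaging over $Y$ and over the past, we obtain from Lemma 3(i)

$$E(U_t^2\mid X)\lesssim\sigma_B^2+\Lambda V_t.\tag{21}$$

Since $E\phi\,[Y-m_{BN}(X)]=0$, recursion (2) can be written
$$e_t=(I-\eta_t\Sigma)e_{t-1}+\eta_t\zeta_t,$$
where $\zeta_t$ is $\phi U_{t-1}$ minus its conditional mean given the past. For a unit vector $y$, (21) gives $E\langle y,\zeta_t\rangle^2\lesssim\sigma_B^2+\Lambda V_{t-1}$. Since $\eta_t\Lambda\le1/b_1$, for large $b_1$ we get

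$$V_t\le(1-c_0\eta_t)^2V_{t-1}+c\eta_t^2(\sigma_B^2+\Lambda V_{t-1})\le(1-c_0\eta_t)V_{t-1}+c\eta_t^2\sigma_B^2.\tag{22}$$

We now use an elementary recursion bound, as in Chung (1954). Suppose that $Z_0\lesssim1$ and

$$Z_t\le(1-c_0\eta_t/2)Z_{t-1}+c\eta_t^2.\tag{23}$$

Put $t_0=b_1^2\Lambda$. If $c_0b_1\ge4$, induction gives
$$Z_T\le Z_0\prod_{t\le T}(1-c_0\eta_t/2)+\frac{cb_1^2}{T+t_0}\le Z_0\Big(\frac{t_0+1}{T+t_0+1}\Big)^{c_0b_1/2}+\frac{cb_1^2}{T}.$$
If also $c_0b_1\nu\ge2$, then (8) yields $Z_T\lesssim1/T$. Apply this to $Z_t=V_t/\sigma_B^2$. □

**Proof of Lemma 5.** We keep the preceding notation, with primes referring to $B'$. No constant below depends on $b_3$. When $p>1$, we have $\Lambda\epsilon^2\lesssim1$. So Lemma 3(iv) gives $\sigma_B,\sigma_{B'}\lesssim1$ in all cases, and $V_T,V_T'\lesssim1/T$.

Put $D=\epsilon^{4-2/r}$. Then $D\asymp N$ if $p\le1$, and $D\asymp1+N^3\epsilon^2$ if $p>1$. We have

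$$E|\phi-\phi'|^2+\|\Sigma-\Sigma'\|_F^2\lesssim D.\tag{24}$$

For $p\le1$, this follows from Lemma 1 and $\dim\mathbf V_N\lesssim N$. For $p>1$, sum the square of Lemma 3(ii) over an orthonormal basis to bound the first term. The same lemma shows that $\Sigma-\Sigma'$ has operator norm $O(N\epsilon)$, which bounds the second.

Run (2) at $B$ and at $B'$ on the same block. Put $\Delta_t=e_t-e_t'$ and $W_t=E|\Delta_t|^2$. We have
$$U_t'-U_t=m_{BN}(X)-m_{B'N}(X)+\langle\phi,\Delta_t\rangle+\langle\phi-\phi',e_t'\rangle .$$
By Lemma 3(iii) and (24),

$$E(U_t-U_t')^2\lesssim\epsilon^{2\gamma}+W_t+DV_t'.\tag{25}$$

We claim that

$$W_T\lesssim D/T.\tag{26}$$

For $p\le1$ this follows from Lemma 4, so let $p>1$. The difference of the two recursions is
$$\Delta_t=(I-\eta_t\Sigma)\Delta_{t-1}-\eta_t(\Sigma-\Sigma')e_{t-1}'+\eta_t(\zeta_t-\zeta_t').$$
By convexity and (24), the first two terms together have mean square at most
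$$(1-c_0\eta_t)W_{t-1}+c\eta_tDV_{t-1}' .$$
The third term is uncorrelated with them. Write $\phi U-\phi'U'=(\phi-\phi')U'+\phi(U-U')$. Then (21), (24), (25) and $\Lambda\epsilon^2\lesssim1$ give
$$E|\zeta_t-\zeta_t'|^2\lesssim D+\Lambda W_{t-1}+\Lambda DV_{t-1}' .$$
The coefficient of $\Lambda W_{t-1}$ here does not depend on $b_2$. Thus, for large $b_1$,
$$W_t\le(1-c_0\eta_t/2)W_{t-1}+c'D\,(\eta_tV_{t-1}'+\eta_t^2).$$
By (22), the sequence $Z_t=W_t/D+(2c'/c_0)V_t'$ satisfies (23). This proves (26).

Now let $e_{(1)}$ and $e_{(2)}$ be the final errors from the first two blocks, with similar notation for $\Delta$ and $U$. Given these blocks, the mean of $\mathrm{PE}(B)$ is
$$E\operatorname{Var}(Y\mid X)+R_N(B)+\langle e_{(1)},\Sigma e_{(2)}\rangle .$$
The conditional bias of $\mathrm{PE}(B)-\mathrm{PE}(B')$ is therefore
$$\langle\Delta_{(1)},\Sigma e_{(2)}\rangle+\langle e_{(1)}',(\Sigma-\Sigma')e_{(2)}\rangle+\langle e_{(1)}',\Sigma'\Delta_{(2)}\rangle .$$
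The two blocks are independent. By Lemma 4, (24) and (26), each of these terms has mean square $O(D/T^2)$.

The expected conditional variance is at most
$$T^{-1}E\big[(U_{(1)}-U_{(1)}')U_{(2)}+U_{(1)}'(U_{(2)}-U_{(2)}')\big]^2 .$$
The difference $U_{(1)}-U_{(1)}'$ depends only on $X$ and the first block. Given these, $U_{(2)}$ has a bounded second moment, by (8) and (21). The other product is treated in the same way. By (25) and (26), the last display is $O(\epsilon^{2\gamma}/T+D/T^2)$.

Since $T\ge b_3\epsilon^{-1/r}$, the mean squared error in the lemma is at most a constant times
$$\epsilon^{2\gamma+1/r}/b_3+\epsilon^4/b_3^2 .$$
It remains to check that $2\gamma+1/r\ge4$. For $p<1$ this is the inequality $2p+1/(2p)\ge2$. For $p\ge1$ it is immediate from the definitions. □
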